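# Feedback Capacity of Controlled Markov Chains with Weak Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender steers a finite Markov chain with an input satisfying $|\zeta_t|\le\varepsilon$. A receiver observes the chain through a memoryless channel with finite output alphabet and strictly positive transition probabilities. Let $C(\varepsilon)$ and $C_{\rm fb}(\varepsilon)$ be the capacities without and with output feedback. Suppose that the nominal chain is irreducible and aperiodic, and that the transition matrix is a $C^3$ function of the input. We prove the following as $\varepsilon\downarrow0$.

(i) $C(\varepsilon)=\frac12J\varepsilon^2+O(\varepsilon^3)$ and $C_{\rm fb}(\varepsilon)=\frac12J_{\rm fb}\varepsilon^2+O(\varepsilon^3)$. Here $J$ and $J_{\rm fb}$ are the largest Fisher information rates attainable without and with feedback.

(ii) If the linear responses to past inputs can be aligned by a causal choice of signs, and a non-degeneracy condition holds, then
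$$
C_{\rm fb}(\varepsilon)=\tfrac12J_{\rm fb}\,\varepsilon^2\Big[1-(3w/8)^{2/3}\varepsilon^{4/3}+o(\varepsilon^{4/3})\Big],
$$
where $w>0$ is the least Fisher information lost in reversing the input. If the signs are deterministic, then $J=J_{\rm fb}$, while $C(\varepsilon)$ falls short of $\frac12J\varepsilon^2$ by exact order $\varepsilon^3$.

The conclusions of (ii) are also proved for a timing channel, in which the sender modulates the arrival probability of a stable slotted queue with geometric service and an infinite buffer. Feedback strictly increases its capacity for all small $\varepsilon$, in contrast with the exponential-server channel of Anantharam and Verdú.

## 1 Introduction

The subject of this paper is the amount of information that can be sent through a Markov chain by slightly perturbing its dynamics. The setting is that of Chen, Bušić and Meyn [1]. A process $\boldsymbol X$ on a finite set moves at time $t$ according to a transition matrix $P_{\zeta_t}$, and the input is small:
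$$
\zeta_t=\varepsilon z_t,\qquad |z_t|\le1 .\tag{1}
$$
In [1] the second-order statistics of $\boldsymbol X$ are expanded in $\varepsilon$. The expansion is used there to bound a quadratic surrogate for the mutual information of a timing channel, and the true information rate is left open.

Suppose that a receiver sees noisy observations $\boldsymbol Y$ of the chain. Let $C(\varepsilon)$ be the capacity under (1), and let $C_{\rm fb}(\varepsilon)$ be the capacity when the sender also sees the past outputs. There are three natural questions.

(i) What are the leading terms of the two capacities?

(ii) What does the memory of the chain cost beyond the leading term?

(iii) Does feedback help?

For smooth, irreducible and aperiodic models with strictly positive observation probabilities, the answer to (i) is a maximal Fisher information rate. Our main result answers (ii) in the presence of feedback. Under a sign condition on the linearized filter (Assumption A3 below),
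$$
C_{\rm fb}(\varepsilon)=\tfrac12J_{\rm fb}\,\varepsilon^2-\tfrac12J_{\rm fb}\,(3w/8)^{2/3}\,\varepsilon^{10/3}+o(\varepsilon^{10/3}).\tag{2}
$$
When the signs in A3 are deterministic, $C(\varepsilon)$ has the same leading term and a loss of order $\varepsilon^3$. The answer to (iii) is then yes, for every small $\varepsilon$.

Here is an informal reason for the exponent. Fisher information is maximized by two opposite input signals, and changing from one to the other costs $w$. A sender who never changes conveys only one bit. Let $m$ be the receiver's conditional mean of the current sign. It diffuses with variance $J_{\rm fb}\varepsilon^2$ per step, and a fraction $m^2$ of the information is wasted. With feedback the sender knows $m$, and can reverse just often enough to keep it in an interval $[-a,a]$. The relative loss is then $a^2/3+w\varepsilon^2/(4a)$, and minimizing over $a$ gives (2).

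Weak-input capacity of memoryless channels is classical [4]. For channels with memory, Kostal [5] gives a Fisher-matrix approximation derived at fixed block length. The leading term is found in [6] for binary intersymbol interference, and in [7] for finite-state channels whose output is nearly independent of the state. These works do not treat feedback.

Feedback capacity has general multi-letter characterizations [8, 9]. It has been evaluated mainly when the sender can compute the channel state, as in [10, 11], whereas here the state is hidden from both ends. For queues whose arrival times are chosen by the sender, feedback does not help with exponential service [2], and does help for some other service laws [12, 13]. We know of no earlier expansion of the form (2).

Two ideas are borrowed. Using feedback to keep the posterior balanced goes back to Horstein [14]; see also [15]. The test function in our proofs is the relative value function of a classical singular control problem for Brownian motion [16]. That problem also underlies the $2/3$ power law for transaction costs [17].

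Section 2 states the results for finite chains, and Section 3 treats the timing channel. Section 4 lists what remains open. The proofs are in the appendices.

## 2 Model and main results

### 2.1 Controlled Markov channel

The state $X_t$ and the output $Y_t$, $t\ge1$, take values in finite sets. Given the message and the past, with $X_t=x$ and $\zeta_t=\zeta$,
$$
\mathsf P\{X_{t+1}=x',\ Y_t=y\}=P_\zeta(x,x')\,\Theta(x',y).\tag{3}
$$
Two assumptions are in force throughout this section.

**A1:** $P_0$ is irreducible and aperiodic, and $P_\zeta$ is $C^3$ near $\zeta=0$.

**A2:** Every entry of the stochastic matrix $\Theta$ is positive.

The initial state has the invariant pmf $\pi_0$ of $P_0$, and is independent of the message $M$. With feedback, $z_t$ is a function of $M$ and $Y_1^{t-1}=(Y_1,\dots,Y_{t-1})$. Without feedback it is a function of $M$. Capacity is the supremum of the rates, in nats per step, achievable with vanishing average error probability.

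Let $p_t(y)$ be the probability of $Y_t=y$ computed by the nonlinear filter from $Y_1^{t-1}$ and $\zeta_1,\dots,\zeta_t$. A bullet refers to the nominal model $\boldsymbol\zeta\equiv0$. The linear response to the input is defined by
$$
h_{s,t}(y)=\frac{\partial\log p_t(y)}{\partial\zeta_s}\Big|_{\boldsymbol\zeta\equiv0},\qquad \eta_t=\sum_{s\le t}h_{s,t}\,z_s .\tag{4}
$$
The kernel $h_{s,t}$ depends on $Y_1^{t-1}$. For functions of $y$ at time $t$, write $(f,g)=\sum_yp^\bullet_t(y)f(y)g(y)$ and $\|f\|^2=(f,f)$.

### 2.2 Leading terms

For a given input rule, the Fisher information about $\varepsilon$ in $Y_1^n$, at $\varepsilon=0$, is
$$
\mathsf E^\bullet\sum_{t=1}^n\|\eta_t\|^2 .\tag{5}
$$
Let $\Gamma_n$ be its maximum over deterministic $z\in[-1,1]^n$. Let $\Gamma_n^{\rm fb}$ be its maximum when $z_t$ may depend on $Y_1^{t-1}$. The next result is proved in Appendix A.3.

**Proposition 2.1.** *Under A1 and A2 there are constants $0\le J\le J_{\rm fb}<\infty$ such that $\Gamma_n=nJ+O(1)$ and $\Gamma_n^{\rm fb}=nJ_{\rm fb}+O(1)$.*

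**Theorem 2.2.** *Under A1 and A2 there is $K<\infty$ such that, for all small $\varepsilon>0$,*
$$
\big|C(\varepsilon)-\tfrac12J\varepsilon^2\big|\le K\varepsilon^3,\tag{6}
$$
$$
-K\varepsilon^{10/3}\le C_{\rm fb}(\varepsilon)-\tfrac12J_{\rm fb}\varepsilon^2\le K\varepsilon^3 .\tag{7}
$$

The upper bounds are proved in Appendix B, and the lower bounds in Appendix C.

### 2.3 The second term

The second term can be identified when the responses to all past inputs can be made to reinforce one another.

**A3:** There are signs $z_t^*\in\{\pm1\}$, each a function of $Y_1^{t-1}$, and a constant $c>0$, such that for every output sequence
$$
z^*_sz^*_u\,(h_{s,t},h_{u,t})\ge0\quad(s,u\le t),\qquad |(h_{t-1,t},h_{t,t})|\ge c\quad(t\ge2).
$$

Under A3 the inputs $\pm z^*$ maximize every term of (5). Write a general input as $z_t=S_tz_t^*$, and call $S$ its *envelope*. The shortfall of $\|\eta_t\|^2$ from its maximum is
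$$
d_t(S)=\sum_{s,u\le t}|(h_{s,t},h_{u,t})|\,(1-S_sS_u).\tag{8}
$$
The *reversal cost* is
$$
w=\lim_{T\to\infty}\ \min_S\ \mathsf E^\bullet\sum_{t\ge1}d_t(S).\tag{9}
$$
In the minimum, $S_t=1$ for $t\le T$ and $S_t=-1$ for $t\ge2T$. In between, $S_t\in[-1,1]$ is any function of $Y_1^{t-1}$. Like $J_{\rm fb}$, this constant involves only the linearized model.

**Proposition 2.3.** *Under A1–A3 the limit (9) exists, and $0<w<\infty$.*

The proof is in Appendix A.4. The main result follows.

**Theorem 2.4.** *Suppose that A1–A3 hold.*

**(a)** *As $\varepsilon\downarrow0$,*
$$
C_{\rm fb}(\varepsilon)=\tfrac12J_{\rm fb}\,\varepsilon^2\Big[1-(3w/8)^{2/3}\varepsilon^{4/3}+o(\varepsilon^{4/3})\Big].\tag{10}
$$

**(b)** *If the signs $z^*$ are deterministic, then $J=J_{\rm fb}>0$, and there is $K<\infty$ such that, for all small $\varepsilon>0$,*
$$
K^{-1}\varepsilon^3\le\tfrac12J\varepsilon^2-C(\varepsilon)\le K\varepsilon^3 .\tag{11}
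$$
*In this case $C_{\rm fb}(\varepsilon)-C(\varepsilon)$ is positive for small $\varepsilon$, and is of exact order $\varepsilon^3$.*

Achievability is proved in Appendix C, and the converses in Appendix D.

### 2.4 Special cases

**Two states.** Let the states be $0$ and $1$, let $P_0$ have positive entries, and suppose that $\theta=P_0(1,1)-P_0(0,1)\ne0$. Suppose also that the rows of $\Theta$ differ, and that the derivatives of $P_\zeta(0,1)$ and $P_\zeta(1,1)$ at zero are non-negative and not both zero.

The filter is a scalar. Its Bayes step has slope bounded below by a positive constant, and its prediction step has slope $\theta$. For fixed $t$, the kernels $h_{s,t}$ are therefore multiples of one function of $y$, with signs $(\operatorname{sign}\theta)^{t-s}$. Assumption A3 holds with $z_t^*=(\operatorname{sign}\theta)^t$, and both parts of Theorem 2.4 apply.

**Intersymbol interference.** Fix taps $k_0,\dots,k_\ell$ with $\sum|k_j|<1$. At time $t$ draw independent signs $B_{t,0},\dots,B_{t,\ell}$ with mean $\zeta_t$, and let the state hold the draws of the last $\ell+1$ steps. Let $Y_t\in\{\pm1\}$ have conditional mean $\sum_jk_jB_{t-j,j}$. Each sign is used once, so
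$$
p_t(y)=\tfrac12\Big(1+y\sum_jk_j\zeta_{t-j}\Big).
$$
Assumption A3 holds if $k_0k_1\neq0$ and the taps have constant or alternating signs. Any reversal satisfies $\sum_t(1-S_tS_{t+j})\ge\sum_t(S_t-S_{t+j})=2j$, with equality for an abrupt one. The constants in (10) are thus explicit:
$$
J_{\rm fb}=\Big(\sum_j|k_j|\Big)^2,\qquad w=2\sum_{i,j}|k_ik_j|\,|i-j| .
$$

**Large feedback gain.** Modify the last model as follows. The chain also draws fair signs $\omega_t$, and the signs $B_{t,j}$ have mean $\omega_{t-1}\zeta_t$. The output includes a copy $\hat\omega_t$ of $\omega_t$ that is correct with probability $3/4$. Then $h_{t-j,t}=\frac12yk_j\hat\omega_{t-j-1}$ for $t-j\ge2$. Hence $J=\frac14\sum k_j^2$ and $J_{\rm fb}=\frac14(\sum|k_j|)^2$. With equal taps, Theorem 2.2 gives $C_{\rm fb}(\varepsilon)/C(\varepsilon)\to\ell+1$.

## 3 Example: bits through queues

In the channel of [2] the sender chooses the arrival times at a queue, and the receiver sees the departures. A slotted version is studied in [18]. Following [1], we allow the sender to control only the arrival *rate*.

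### 3.1 Timing channel model

Fix $0<\lambda<\mu<1$. In slot $t$ the arrival variable $A_t$ is Bernoulli with mean $\lambda_t=\lambda(1+\zeta_t)$. Independently, the service variable $D_t$ is Bernoulli with mean $\mu$. The departures and the queue length are
$$
Y_t=D_t\,\mathbb I\{Q_t+A_t>0\},\qquad Q_{t+1}=Q_t+A_t-Y_t .\tag{12}
$$
Write $\beta(x)=x(1-\mu)/[\mu(1-x)]$ and $\beta=\beta(\lambda)<1$. The queue starts in its nominal steady state, $\mathsf P\{Q_1=n\}=(1-\beta)\beta^n$.

In the example of [1] the buffer is finite and the observed service variable equals $1-A_t$, so it reveals the arrivals. In (12) only actual departures are seen. The state space is infinite and A2 fails, so a separate analysis of the filter is needed.

Let $\nu_t$ be the pmf of $Q_t$ given $M$ and $Y_1^{t-1}$. Put $r_t(n)=\nu_t(n+1)/\nu_t(n)$ for $n\ge0$, and $r_t(-1)=\beta(\lambda_t)$. These ratios evolve by averaging.

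**Proposition 3.1.** *For $n\ge0$ and $k=n+Y_t$,*
$$
r_{t+1}(n)=\theta\, r_t(k)+(1-\theta)\,r_t(k-1),\qquad
\theta=\frac{(1-\mu)r_t(k-1)}{(1-\mu)r_t(k-1)+\mu r_t(-1)} .\tag{13}
$$
*Moreover,*
$$
p_t(1)=\mu\,[1-(1-\lambda_t)\nu_t(0)].\tag{14}
$$

With zero input all ratios equal $\beta$, and the outputs are i.i.d. Bernoulli with mean $\lambda$. This is the discrete-time Burke theorem [19].

### 3.2 Capacity with and without feedback

The linearization of (13) and (14) is $p_t(1)\approx\lambda(1+\varepsilon\hat z_t)$, where
$$
v_t(-1)=z_t,\qquad v_{t+1}(n)=(1-\mu)\,v_t(n+Y_t)+\mu\, v_t(n+Y_t-1),\quad n\ge0,\tag{15}
$$
$$
\hat z_t=\sum_{n\ge-1}c_nv_t(n),\qquad c_{-1}=\frac{\mu-\lambda}{1-\lambda},\qquad c_n=\frac{c_{-1}\beta^{n+1}}{\lambda},\quad n\ge0 .\tag{16}
$$
The weights $c_n$ sum to one. For this channel, define
$$
J=J_{\rm fb}=\frac{\lambda}{1-\lambda},\qquad w=J\,\inf\ \mathsf E^\bullet\sum_{t\ge1}(1-\hat z_t^2).\tag{17}
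$$
In the infimum, $v_1(n)=1$ for $n\ge0$. The input $z_t\in[-1,1]$ is a function of $Y_1^{t-1}$, and equals $-1$ from some deterministic time onward.

**Theorem 3.2.** *For the timing channel (12), with any $0<\lambda<\mu<1$, we have $0<w<\infty$, and (10) and (11) hold with the constants (17). In particular, $C_{\rm fb}(\varepsilon)>C(\varepsilon)$ for all small $\varepsilon>0$.*

Both results are proved in Appendix E.

The channel is a cascade of a memoryless modulator and a server with memoryless service times. Feedback does not increase the capacity of the modulator [3], nor that of the exponential-server channel [2]. Theorem 3.2 shows that it does help for the slotted cascade when the input is weak.

## 4 Conclusions

Under A1–A3, and for the timing channel (12), the first two terms of the feedback capacity depend only on a Fisher information rate and a reversal cost. With deterministic signs, feedback reduces the loss due to memory from order $\varepsilon^3$ to order $\varepsilon^{10/3}$.

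Several questions remain. Without A3 we have only the bounds (7) on the second term. We have not identified the constant in (11), or found a closed form for $w$ in (17). The continuous-time queue, and the finite-buffer queue with exactly observed departures, are not covered.

## References

1. Y. Chen, A. Bušić and S. Meyn, "Ergodic theory for controlled Markov chains with stationary inputs," arXiv:1604.04013, 2016.
2. V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inform. Theory* 42, 1996.
3. C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inform. Theory* 2, 1956.
4. V. V. Prelov and E. C. van der Meulen, "An asymptotic expression for the information and capacity of a multidimensional channel with weak input signals," *IEEE Trans. Inform. Theory* 39, 1993.
5. L. Kostal, "Information capacity in the weak-signal approximation," *Phys. Rev. E* 82, 026115, 2010.
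6. J. B. Soriaga, H. D. Pfister and P. H. Siegel, "On the low-rate Shannon limit for binary intersymbol interference channels," *IEEE Trans. Commun.* 51, 2003.
7. H. D. Pfister, "The capacity of finite-state channels in the high-noise regime," arXiv:1001.1214, 2010.
8. S. Tatikonda and S. Mitter, "The capacity of channels with feedback," *IEEE Trans. Inform. Theory* 55, 2009.
9. H. Permuter, T. Weissman and A. Goldsmith, "Finite state channels with time-invariant deterministic feedback," *IEEE Trans. Inform. Theory* 55, 2009.
10. S. Yang, A. Kavčić and S. Tatikonda, "Feedback capacity of finite-state machine channels," *IEEE Trans. Inform. Theory* 51, 2005.
11. H. Permuter, P. Cuff, B. Van Roy and T. Weissman, "Capacity of the trapdoor channel with feedback," *IEEE Trans. Inform. Theory* 54, 2008.
12. L. Aptel and A. Tchamkerten, "Bits through queues with feedback," arXiv:1710.06190, 2017.
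13. K. R. Sahasranand and A. Tchamkerten, "Feedback increases the capacity of queues with bounded service times," arXiv:2309.14145, 2023.
14. M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inform. Theory* 9, 1963.
15. O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inform. Theory* 57, 2011.
16. I. Karatzas, "A class of singular stochastic control problems," *Adv. Appl. Probab.* 15, 1983.
17. L. C. G. Rogers, "Why is the effect of proportional transaction costs $O(\delta^{2/3})$?" *Contemp. Math.* 351, 2004.
18. A. S. Bedekar and M. Azizoğlu, "The information-theoretic capacity of discrete-time queues," *IEEE Trans. Inform. Theory* 44, 1998.
19. J. Hsu and P. Burke, "Behavior of tandem buffers with geometric input and Markovian output," *IEEE Trans. Commun.* 24, 1976.
20. E. Seneta, *Non-negative Matrices and Markov Chains*, 2nd ed., Springer, 1981.
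21. F. Le Gland and L. Mevel, "Exponential forgetting and geometric ergodicity in hidden Markov models," *Math. Control Signals Systems* 13, 2000.
22. X. Bressaud, R. Fernández and A. Galves, "Decay of correlations for non-Hölderian dynamics. A coupling approach," *Electron. J. Probab.* 4, 1999.

# Appendices

Throughout, $\varepsilon$ is small. The letter $K$ denotes a finite constant that may change from line to line. It does not depend on $\varepsilon$, on time, or on the code, and the same holds for constants in $O(\cdot)$.

A *code* of length $n$ is an encoder together with a finite-valued message $M$ of any distribution. We take $n\ge\varepsilon^{-4}$. Put $\mathcal F_t=\sigma(Y_1^{t-1})$ and $\mathcal G_t=\sigma(M,Y_1^{t-1})$. For a process $Z$, write
$$
\bar Z_t=\mathsf E[Z_t\mid\mathcal F_t],\qquad \operatorname{Av}Z=\frac1n\sum_{t=1}^n\mathsf E Z_t .
$$
The law of $Y_t$ given $\mathcal G_t$ is $p_t$. Define $\xi_t$ by $p_t=p_t^\bullet(1+\varepsilon\xi_t)$.

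## A Estimates for the finite chain

### A.1 Coding theorem

**Lemma A.1.** *$C_{\rm fb}(\varepsilon)=\limsup_n n^{-1}\sup I(M;Y_1^n)$, with the supremum over feedback codes. The same formula holds for $C(\varepsilon)$ with codes that do not use feedback.*

*Proof.* The upper bound is Fano's inequality. For the lower bound fix a small $\delta>0$, and choose $N$ with $P_0^N(x,\cdot)\ge(1-\delta)\pi_0$ for all $x$. Use a length-$n$ code in $k$ blocks, each preceded by $N$ steps of zero input.

Each block starts afresh from $\pi_0$, independently, with probability $1-\delta$. The outputs can therefore be coupled with those of the memoryless channel $M\mapsto Y_1^n$. With probability tending to one, they differ in at most $2\delta k$ blocks.

Draw a random codebook for this memoryless channel. Decode to the codeword that is jointly typical with some sequence differing from the received one in at most $2\delta k$ blocks. There are at most $2^ke^{K\delta nk}$ such sequences. By the union bound, every rate below
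$$
[I(M;Y_1^n)-\log2-K\delta n]/(n+N)
$$
is achievable. Let $n\to\infty$ and then $\delta\to0$. ∎

### A.2 Forgetting in the filter

Estimates of the following kind are standard; compare [21].

**Lemma A.2.** *There is $\rho\in(0,1)$ such that, for small inputs:*

*(i) $p_t(y)\ge1/K$. Each derivative of $p_t$ of order one, two or three in the inputs is $O(\rho^{t-s})$, where $s$ is the earliest time involved.*

*(ii) Suppose that two output strings, possibly of different lengths, end in the same $k$ symbols. Then their pmfs $p^\bullet$ differ by $O(\rho^k)$. So do their kernels $h$, with differences taken at equal lags and summed over all lags.*

*Proof.* The filter satisfies $\pi_{t+1}\propto\pi_tP_{\zeta_t}\operatorname{diag}\Theta(\cdot,Y_t)$, and $p_t=\pi_tP_{\zeta_t}\Theta$. Choose $m$ with $P_0^m>0$. Every product of $m$ of the update matrices has entries in $[1/K,1]$.

Consider a product of $k$ update matrices. Its row sums $\alpha_i$ agree up to a factor $K$. By Birkhoff's theorem, a positive matrix contracts Hilbert's projective metric by a factor less than one, determined by the ratios of its entries [20, Ch. 3]. The normalized rows are therefore $\nu+e_i$, with a common $\nu$ and $e_i=O(\rho^k)$. The filter map over these $k$ steps is
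$$
\pi\mapsto\nu+\frac{\sum_i\pi(i)\alpha_ie_i}{\sum_i\pi(i)\alpha_i},
$$
so its first three derivatives in $\pi$ are $O(\rho^k)$.

Cut the time axis at the times at which we differentiate. Then $p_t$ is a composition of maps of this form with a bounded number of one-step maps, which have bounded derivatives. Each term given by the chain rule contains a derivative of every map after the first cut. This proves (i).

The same argument shows that $p_t^\bullet$, and each $h_{s,t}$ with $s\ge t-k$, has derivative $O(\rho^k)$ with respect to $\pi_{t-k}$. The earlier kernels sum to $O(\rho^k)$ by (i). This gives (ii) with the bound $K(k+1)\rho^k$, and it suffices to increase $\rho$. ∎

### A.3 Proof of Proposition 2.1

Fix a number of remaining steps and a past of inputs and outputs. Let $V$ be the largest nominal expectation of the sum of $\|\eta_t\|^2$ over the remaining steps, using feedback. We claim that the values of $V$ for any two pasts differ by at most $K$.

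Couple the two future output sequences maximally at each step, as in [22]. After $k$ consecutive agreements, the next outputs disagree with probability at most $\min(1-1/K,K\rho^k)$. After each disagreement, the probability that there is never another is thus bounded below. The expected number of disagreements is at most $K$.

Apply the optimal inputs of the first system to both. This is a randomized feedback rule for the second system, since the first output sequence can be simulated causally from the second. Randomization cannot increase a maximal expectation. By Lemma A.2, the two rewards differ by $O(\rho^k)$ after $k$ consecutive agreements. Summing proves the claim. The same coupling applies to the value of any fixed deterministic continuation.

It follows that $|\Gamma_{n+m}-\Gamma_n-\Gamma_m|\le K$, and likewise for $\Gamma^{\rm fb}$. The proposition follows from Fekete's lemma. ∎

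We record two consequences. Let $V_t$ be the value at time $t$ for horizon $n$. For any code,
$$
V_t\ge\|\eta_t\|^2+\sum_yp_t^\bullet(y)V_{t+1}(y),
$$
and $V_{t+1}(y)$ varies by at most $K$ with the output $y$. Replacing $p_t^\bullet$ by $p_t$ changes the sum by $O(\varepsilon)$. Summing over $t$ gives
$$
\operatorname{Av}\|\eta\|^2\le J_{\rm fb}+K\varepsilon .\tag{A.1}
$$
Without feedback, use the value of the sequence selected by $M$. This gives (A.1) with $J$ in place of $J_{\rm fb}$.

Next let $z^*$ attain $\Gamma_n^{\rm fb}$ or $\Gamma_n$, and write $J_*$ for $J_{\rm fb}$ or $J$ accordingly. Put $H_t=\sum_sh_{s,t}z_s^*$. Along $z^*$ the recursion for the corresponding value holds with equality, because every output string has positive probability. This value is a function of the outputs alone. When the outputs come from any code, replacing $p_t^\bullet$ by $\bar p_t$ gives
$$
\big|\operatorname{Av}\|H\|^2-J_*\big|\le K\varepsilon\operatorname{Av}\|\bar\xi\|+K/n .\tag{A.2}
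$$

### A.4 Proof of Proposition 2.3

For an output string $\omega$ of length $t$, let $W_L(\omega)$ be the least nominal conditional expectation of $\sum_{u>t}d_u(S)$. Here $S=1$ up to time $t$, $S=-1$ from time $t+L$ onward, and $S$ depends causally on the outputs in between. An abrupt reversal shows that $W_L\le K$. As $L\to\infty$, $W_L$ decreases to a limit $W_\infty$.

Suppose that $\omega$ and $\omega'$ end in the same $k$ symbols. By Lemma A.2, the likelihood ratio of any future output string under the two pasts is at most $\exp(K\rho^k)$. Along a common future, the total costs differ by $O(\rho^k)$. Hence
$$
|W_L(\omega)-W_L(\omega')|\le K\rho^k\quad\text{for all }L.
$$
Put $w_1=\lim_k\inf_{|\omega|\ge k}W_\infty(\omega)$. Extending $\omega$ to the left shows that $W_\infty(\omega)\ge w_1-K\rho^{|\omega|}$.

Given $\delta>0$, choose $k$ with $K\rho^k\le\delta$. Then choose $\omega_0$ of length at least $k$, and $L_0$, with $W_{L_0}(\omega_0)\le w_1+\delta$. From any past, hold $S=1$ at no cost until the last $k$ outputs match the end of $\omega_0$. Then reverse, at expected cost at most $w_1+2\delta$. If no match occurs within $L-L_0$ steps, reverse abruptly. The probability of this last event tends to zero uniformly as $L\to\infty$.

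The limit (9) is $\lim_T\mathsf E^\bullet W_T(Y_1^T)$, so it exists and equals $w_1$. We have also shown that
$$
\limsup_{L\to\infty}\ \sup_\omega W_L(\omega)\le w,\qquad W_\infty(\omega)=w+O(\rho^{|\omega|}).\tag{A.3}
$$
Finally, $d_t\ge2c(1-S_tS_{t-1})\ge2c|S_t-S_{t-1}|$, so $w\ge4c$. ∎

## B Expansion of the mutual information

### B.1 Five properties

Let $z^*$ and $J_*$ be as in (A.2). Under A3 we always take the signs given by that assumption. Consider codes of the form $z_t=S_tz_t^*$ with $|S_t|\le1$. Under A3, every code has this form.

To accommodate the queue later, we include an index $s=0$ in all sums. Put $z_0^*=1$, and $S_0=0$ for every code. For the finite chain, $h_{0,t}=0$. Define
$$
\eta_t(S)=\sum_{s=0}^th_{s,t}z^*_sS_s,\qquad H_t=\eta_t(1),\qquad d_t(S)=\|H_t\|^2-\|\eta_t(S)\|^2,\qquad b_t=1-S_tS_{t-1}.
$$
Under A3 this definition of $d_t$ agrees with (8). We will use the following inequalities, valid for $x,y,v\in[-1,1]$:
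$$
|x-y|\le1-xy,\qquad1-|x|\le1-xy,\qquad1-xy\le(1-xv)+(1-vy).\tag{B.1}
$$
For a positive function $\gamma$ on the output alphabet, set
$$
G_{s,t}=\prod_{j=s}^{t-1}\gamma(Y_j),\qquad R_t=\sum_{s=1}^tG_{s,t}\,b_s .
$$
Thus $R_1=1$ and $R_{t+1}=\gamma(Y_t)R_t+b_{t+1}$. The variable $R_t$ measures how far the recent envelope is from a constant sign.

**Lemma B.1.** *There are $\gamma$, $q\in(1,2]$, $\rho_1<1$ and $\mathcal F_t$-measurable functions $g_t(y)$ with the following properties.*

**P1:** *$\sum_yp(y)\gamma(y)^q\le\rho_1^q$, for both $p=p_t$ and $p=p_t^\bullet$.*

**P2:** *The quantities $1/p_t^\bullet$, $\xi_t$, $g_t$ and $\sum_s\|h_{s,t}\|$ are bounded. For every real sequence $S$,*
$$
\|\eta_t(S)-S_tH_t\|\le K\sum_{s=1}^tG_{s,t}|S_s-S_{s-1}| .
$$
*For every code of the above form, $\|\xi_t-\eta_t-\varepsilon g_t\|\le K(\varepsilon R_t+\varepsilon^2)$.*

**P3:** *The bound (A.2) holds.*

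*Under A3, in addition:*

**P4:** *Formula (8) holds. For $t\ge2$, $\|H_t\|\ge1/K$ and $b_t\le K(d_t+d_{t-1})$.*

**P5:** *$0<w<\infty$, $\ \limsup_L\sup_\omega W_L(\omega)\le w$, and $W_\infty(Y_1^t)=w+O(R_t)$.*

*Proof.* Take $\gamma\equiv\rho_1\in(\rho,1)$ and $q=2$. Lemma A.2 gives the boundedness and the first inequality in P2. With Taylor's theorem it also gives
$$
\xi_t=\eta_t+\varepsilon\sum_{1\le s\le u\le t}g_{s,u,t}\,S_sS_u+O(\varepsilon^2),
$$
where $g_{s,u,t}=O(\rho^{t-s})$ is $\mathcal F_t$-measurable. Put $g_t=\sum g_{s,u,t}$. By (B.1), $1-S_sS_u\le2\sum_{j=s}^tb_j$, and the last part of P2 follows.

Property P4 follows from (8) and A3. Property P5 follows from (A.3), since $R_t\ge\rho_1^{t-1}$. ∎

Apart from the upper bounds in Theorem 2.2, everything from here to the end of Appendix D uses only P1–P5 and Lemma A.1. This will allow us to apply it to the queue.

### B.2 Posterior means and information

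Properties P1 and P2 give
$$
\operatorname{Av}R\le K\operatorname{Av}b,\qquad\eta_t=S_tH_t+O(R_t),\qquad\xi_t=S_tH_t+O(R_t+\varepsilon),\qquad|d_t|\le KR_t .\tag{B.2}
$$
For a $\mathcal G_t$-measurable variable $Z$, Bayes' rule reads
$$
\mathsf E[Z\mid\mathcal F_{t+1}]=\frac{\mathsf E[Z(1+\varepsilon\xi_t(y))\mid\mathcal F_t]}{1+\varepsilon\bar\xi_t(y)}\bigg|_{y=Y_t}.
$$
If $Z\ge0$, one observation multiplies its conditional mean by at most $1+K\varepsilon$. If $|Z|\le1$, one observation changes its conditional mean by $O(\varepsilon)$. More precisely, put $m=\mathsf E[Z\mid\mathcal F_t]$. By (B.2) and $1-S_t^2\le2R_t$,
$$
\mathsf E[Z\mid\mathcal F_{t+1}]-m=\varepsilon H_t(Y_t)(1-m^2)+\varepsilon\,O\big(\bar R_t+\varepsilon+\mathsf E[\,|Z-S_t|\mid\mathcal F_t]\big).\tag{B.3}
$$

Define the *loss* of a code by
$$
\Lambda=\operatorname{Av}d+\operatorname{Av}\|\bar\eta\|^2 .
$$
The first term is the Fisher information given up by changing the envelope. The second is the part of the signal that the receiver can already predict.

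**Lemma B.2.** *Under P1–P3,*
$$
\frac{2I(M;Y_1^n)}{n\varepsilon^2}=J_*-\Lambda+O\Big(\varepsilon\operatorname{Av}R+\varepsilon\big(\operatorname{Av}\|\bar\eta\|^2\big)^{1/2}+\varepsilon^2\Big).\tag{B.4}
$$
*If P4 also holds, then $\operatorname{Av}b$ and $\operatorname{Av}R$ are at most $K(\Lambda+1/n)$, and the error in (B.4) is $O(\varepsilon\sqrt\Lambda+\varepsilon^2)$.*

*Proof.* Let $\varphi(x)=(1+x)\log(1+x)-x=\frac12x^2-\frac16x^3+O(x^4)$. The chain rule gives $I(M;Y_1^n)=\sum_t\mathsf E\,i_t$, where
$$
i_t=\sum_yp_t^\bullet(y)\Big(\mathsf E[\varphi(\varepsilon\xi_t(y))\mid\mathcal F_t]-\varphi(\varepsilon\bar\xi_t(y))\Big).\tag{B.5}
$$
The quadratic part of $2i_t/\varepsilon^2$ is the conditional variance of $\xi_t$. Subtracting $\varepsilon g_t$ does not change a conditional variance. By P2, this part equals
$$
\|H_t\|^2-\bar d_t-\|\bar\eta_t\|^2+O(\varepsilon\bar R_t+\varepsilon^2).
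$$
For the cubic part, (B.2) and $S_t^3=S_t+O(b_t)$ give $\xi_t^3=\eta_tH_t^2+O(R_t+\varepsilon)$. Also $\bar\xi_t=\bar\eta_t+O(\bar R_t+\varepsilon)$. Its contribution to $2i_t/\varepsilon^2$ is therefore $\varepsilon\,O(\|\bar\eta_t\|+\bar R_t+\varepsilon)$.

Average over $t$ and apply P3 to obtain (B.4). The last assertion follows from P4 and $0\le\Lambda\le K$. ∎

**Upper bounds in Theorem 2.2.** For the finite chain and an arbitrary code, $\xi_t=\eta_t+O(\varepsilon)$. Then (B.5) gives $2I(M;Y_1^n)/(n\varepsilon^2)\le\operatorname{Av}\|\eta\|^2+K\varepsilon$. Apply (A.1) and Lemma A.1. ∎

### B.3 The test function

Given a constant $w'>0$, put
$$
a=(3w'\varepsilon^2/8)^{1/3}.
$$
Let $\psi$ be the even convex function with $\psi(0)=0$ and $\psi''(m)=2(a^2-m^2)^+/\varepsilon^2$. Then $|\psi'|\le w'/2$, with equality for $|m|\ge a$. The function $\psi''$ has Lipschitz constant $4a/\varepsilon^2$. Hence, for $x=O(\varepsilon)$,
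$$
\psi(m+x)-\psi(m)-\psi'(m)x=(a^2-m^2)^+\,x^2/\varepsilon^2+O(a\varepsilon).\tag{B.6}
$$

## C Achievable rates

### C.1 Without feedback

Take $z^*$ deterministic, so that $J_*=J$. Let $S$ be constant on blocks of length $\lceil1/\varepsilon\rceil$, with independent fair signs. Then $\operatorname{Av}R\le K\varepsilon$.

Within a block, $\bar S_t$ is a martingale that starts at zero and has increments $O(\varepsilon)$. Thus $\mathsf E\bar S_t^2\le K\varepsilon$. By (B.2) and boundedness, $\|\bar\eta_t\|^2\le K(\bar S_t^2+\bar R_t)$, so $\Lambda\le K\varepsilon$. Lemmas B.2 and A.1 give
$$
C(\varepsilon)\ge\tfrac12J\varepsilon^2-K\varepsilon^3,
$$
as required in (6) and (11).

### C.2 With feedback

Fix $w'>0$ and an integer $L\ge1$. Constants in this subsection may depend on both.

**The code.** Block $k\ge0$ consists of the times $kL+1,\dots,(k+1)L$, and carries a sign $\sigma_k$. The sign $\sigma_0$ is fair, and $S=\sigma_0$ on block $0$.

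At the start of block $k\ge1$ the sender computes $x=\mathsf E[\sigma_{k-1}\mid\mathcal F_{kL+1}]$. If $|x|>a$ and $\sigma_{k-1}=\operatorname{sign}x$, the sender sets $\sigma_k=-\sigma_{k-1}$ with probability $(|x|-a)/(1+|x|)$. In all other cases $\sigma_k=\sigma_{k-1}$. Given the outputs, a reversal has probability $f_k=\frac12(|x|-a)^+$. The conditional mean of $\sigma_k$ is then the projection of $x$ onto $[-a,a]$.

If there is no reversal, $S=\sigma_k$ on the block. If there is one, $S=\sigma_{k-1}S^{(k)}$ on the block. Here $S^{(k)}$ is a causal function of the outputs, equal to $1$ up to time $kL$ and to $-1$ from time $(k+1)L$ onward. It is specified below. The message $M$ is the finite table of the sender's random choices.

**The predictable part.** For $t$ in block $k$, put $m_t=\mathsf E[\sigma_k\mid\mathcal F_t]$ and $m_t'=\mathsf E[\sigma_k\mid\mathcal F_{t+1}]$. Since $m_t'-m_t=O(\varepsilon)$, we have $|m_t|\le a+K\varepsilon$ and $f_k\le K\varepsilon$. Throughout the block, the conditional probability of a reversal in that block stays $O(\varepsilon)$. Consequently, for $t\ge2$,
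$$
\bar b_t\le K\varepsilon,\qquad\mathsf E[\,|\sigma_k-S_t|\mid\mathcal F_t]\le K\varepsilon .
$$

Let $F=n^{-1}\sum_k\mathsf Ef_k\le K\varepsilon$ be the rate of reversals. Then $\operatorname{Av}b\le2LF+1/n$, so $\operatorname{Av}R\le K\varepsilon$. Bayes' rule gives
$$
\bar R_{t+1}\le(1+K\varepsilon)\gamma(Y_t)\bar R_t+\bar b_{t+1}.
$$
By P1 and Minkowski's inequality,
$$
\operatorname{Av}\bar R^{\,q}\le K\operatorname{Av}\bar b^{\,q}\le K(\varepsilon^{q-1}F+1/n).\tag{C.1}
$$

The increment $m_t'-m_t$ has conditional mean zero. From (B.3) and (B.6),
$$
\mathsf E[\psi(m'_t)-\psi(m_t)\mid\mathcal F_t]\le(a^2-m_t^2)^+\|H_t\|^2+K(a\varepsilon+a^2\bar R_t).
$$
Also $\bar\eta_t=m_tH_t+O(\min(\bar R_t,1)+\varepsilon)$, so
$$
\|\bar\eta_t\|^2\le m_t^2\|H_t\|^2+K(a\varepsilon+a\bar R_t+\bar R_t^{\,q}).
$$
Each projection onto $[-a,a]$ lowers $\psi$ by exactly $w'f_k$. Since $m_1=0$ and $\psi\ge0$, telescoping gives
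$$
\sum_t[\psi(m_t')-\psi(m_t)]\ge w'\sum_kf_k .
$$
Combining these three displays with (C.1) and P3,
$$
w'F+\operatorname{Av}\|\bar\eta\|^2\le J_{\rm fb}a^2+K(a\varepsilon+\varepsilon^{q-1}F).\tag{C.2}
$$

Suppose now that, for some fixed $w''<w'$,
$$
\operatorname{Av}d\le w''F+K/n .\tag{C.3}
$$
For small $\varepsilon$, (C.2) then gives $\Lambda\le J_{\rm fb}a^2+Ka\varepsilon$ and $\operatorname{Av}\|\bar\eta\|^2\le Ka^2$. Lemmas B.2 and A.1 yield
$$
2C_{\rm fb}(\varepsilon)/\varepsilon^2\ge J_{\rm fb}\big[1-(3w'/8)^{2/3}\varepsilon^{4/3}\big]-K\varepsilon^{5/3}.\tag{C.4}
$$
It remains to verify (C.3).

**Lower bound in (7).** Take $L=1$, so that reversals are abrupt. By (B.2), inequality (C.3) holds with a constant $w''$ that does not depend on $w'$. Take $w'=w''+1$. This completes the proof of Theorem 2.2. ∎

**Lower bound in (10).** Fix $\delta>0$. By P5 we can choose $L$ with $\sup_\omega W_L(\omega)\le w+\delta$. Let $S^{(k)}$ attain $W_L(Y_1^{kL})$.

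The envelope is the termwise product of $(0,\sigma_0,\sigma_0,\dots)$ with those $S^{(k)}$ for which a reversal occurs. Formula (8), and (B.1) with $v=1$, give
$$
d_t(SS')\le d_t(S)+d_t(S').
$$
It is therefore enough to bound the cost of each factor. By P1 and P2, the first factor has expected total cost at most $K$.

For $t\ge(k+1)L$, property P2 gives $d_t(S^{(k)})\le KG_{(k+1)L,t}$. Condition on $\mathcal G_{kL+1}$, which determines whether the reversal occurs. By P1, the terms after time $kL+L'$ have expected sum at most $\delta$, for a large fixed $L'$. Over the first $L'$ steps, the true output law is at most $(1+K\varepsilon)^{L'}$ times the nominal one.

The expected cost of each reversal is thus at most
$$
(1+K\varepsilon)^{L'}(w+\delta)+\delta\le w+3\delta .
$$
So (C.3) holds with $w''=w+3\delta$, and (C.4) holds with $w'=w+4\delta$. Let $\varepsilon\to0$ and then $\delta\to0$. ∎

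## D Converse bounds

Properties P1–P5 are assumed throughout this appendix.

### D.1 With feedback

Take $w'=w$ in the definitions of $a$ and $\psi$. We show that every code satisfies
$$
\Lambda\ge J_{\rm fb}\,a^2\,(1-K\varepsilon^{1/6}).\tag{D.1}
$$
With Lemmas B.2 and A.1, this gives the upper bound in (10). We may assume that $\Lambda\le J_{\rm fb}a^2$, and hence that $\operatorname{Av}R\le K\varepsilon^{4/3}$.

A general code need not make identifiable reversals. It may use intermediate amplitudes, or abandon a reversal halfway. We therefore measure its progress by the cost still needed to reach each sign.

**Step 1: the cost to go.** Let $U^-_{t+1}$ be the infimum of the nominal conditional expectation of $\sum_{u>t}d_u(S')$, given $Y_1^t$. The infimum is over envelopes $S'$ that agree with $S$ up to time $t$, depend causally on the outputs afterwards, and equal $-1$ from some deterministic time onward. Define $U^+_{t+1}$ in the same way with $+1$. We claim that
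$$
U^{\mp}_{t+1}=\tfrac12w(1\pm S_t)+O(R_t).\tag{D.2}
$$

Let $\sigma$ be the sign of $S_t$, chosen arbitrarily if $S_t=0$. Replace $S_0,\dots,S_t$ by $\sigma$, keeping the continuation fixed. The difference of the two envelopes has increments at most $b_s$ for $s\le t$, and at most $b_t$ at time $t+1$. By P2, the replacement changes $\eta_u$, and hence $d_u$, by at most $KG_{t+1,u}R_t$ for $u>t$. By P1, the expected total change is $O(R_t)$.

After the replacement, the cost of ending at $\sigma$ is zero, and the cost of ending at $-\sigma$ is $W_\infty(Y_1^t)$. Property P5 and $|S_t-\sigma|\le R_t$ now give (D.2).

The definition also gives $U_t^\pm\le d_t+\sum_yp_t^\bullet(y)U^\pm_{t+1}(y)$. By (D.2), $U_{t+1}^\pm(y)$ varies by $O(R_t)$ with the output $y$. Under the true law, therefore,
$$
\mathsf E[\bar U^\pm_{t+1}-\bar U^\pm_t\mid\mathcal F_t]\ge-\bar d_t-K\varepsilon\bar R_t .\tag{D.3}
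$$

**Step 2: a potential.** Define
$$
m_t=\frac{\bar U_t^--\bar U_t^+}{w},\qquad\Psi_t=\psi(m_t)+\tfrac12(\bar U_t^-+\bar U_t^+),
$$
$$
\Delta_t=\psi(m_{t+1})-\psi(m_t)-\psi'(m_t)(m_{t+1}-m_t)\ \ge0 .
$$
The number $\vartheta_t=\frac12+\psi'(m_t)/w$ lies in $[0,1]$, and
$$
\Psi_{t+1}-\Psi_t=\Delta_t+\vartheta_t(\bar U^-_{t+1}-\bar U^-_t)+(1-\vartheta_t)(\bar U^+_{t+1}-\bar U^+_t).
$$
We have $\Psi_t\ge0$, and $\mathsf E\Psi_t\le K$ by (D.2) and P1. Summing over $t$ and using (D.3),
$$
\operatorname{Av}\Delta\le\operatorname{Av}d+K\varepsilon\operatorname{Av}R+K/n .\tag{D.4}
$$

**Step 3: the posterior must diffuse.** For $t\ge2$, we have $R_{t-1}\le KR_t$ and $|S_t-S_{t-1}|\le R_t$. Hence (D.2) and Bayes' rule give
$$
m_t=\bar S_t+O(\bar R_t),\qquad m_{t+1}=\mathsf E[S_t\mid\mathcal F_{t+1}]+O(\bar R_t).
$$
Call a time $t\ge2$ *good* if $\bar R_t\le\varepsilon^{7/6}$. By Markov's inequality, the expected fraction of times that are not good is $O(\varepsilon^{1/6})$. At a good time, $\bar\eta_t=m_tH_t+O(\varepsilon^{7/6})$. There are two cases.

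If $|m_t|>a$, then $\|\bar\eta_t\|^2\ge a^2\|H_t\|^2-Ka\varepsilon^{7/6}$.

If $|m_t|\le a$, then $\|\bar\eta_t\|^2\ge m_t^2\|H_t\|^2-Ka\varepsilon^{7/6}$. Moreover, (B.3) gives $m_{t+1}-m_t=\varepsilon H_t(Y_t)+O(\varepsilon^{7/6})$. By (B.6),
$$
\mathsf E[\Delta_t\mid\mathcal F_t]\ge(a^2-m_t^2)\|H_t\|^2-Ka^2\varepsilon^{1/6}.
$$

In both cases,
$$
\mathsf E[\Delta_t\mid\mathcal F_t]+\|\bar\eta_t\|^2\ge a^2\|H_t\|^2-Ka^2\varepsilon^{1/6}.
$$
At the other times the left side is non-negative and $a^2\|H_t\|^2\le Ka^2$. Averaging and using P3,
$$
\operatorname{Av}\Delta+\operatorname{Av}\|\bar\eta\|^2\ge J_{\rm fb}a^2-Ka^2\varepsilon^{1/6}.
$$
With (D.4) this proves (D.1), and completes the proof of Theorem 2.4(a). ∎

### D.2 Without feedback

Suppose that $z^*$ is deterministic. It attains both maxima of (5), so $J=J_{\rm fb}$, and this number is positive by P4. For a code without feedback, the whole envelope is a function of $M$.

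We show that $\Lambda\ge\varepsilon/K$. We may assume that $\Lambda\le\varepsilon$, so that $\operatorname{Av}b$ and $\operatorname{Av}R$ are $O(\varepsilon)$.

Let $\ell=\lfloor c_0/\varepsilon\rfloor$, with $c_0>0$ a small constant. Put $Z_t=\sum_{s=t-\ell}^{t-1}H_s(Y_s)$ for $t\ge\ell+2$, and $Z_t=0$ otherwise. Since $H_s$ has mean zero under $p_s^\bullet$,
$$
\mathsf E[H_s(Y_s)\mid\mathcal G_s]=\varepsilon(H_s,\xi_s)=\varepsilon S_s\|H_s\|^2+\varepsilon\,O(R_s+\varepsilon).
$$
The middle expression is $O(\varepsilon)$, so $\mathsf EZ_t^2\le K(\ell+\varepsilon^2\ell^2)\le K/\varepsilon$.

Because there is no feedback, $S_t$ is $\mathcal G_s$-measurable. By (B.1), $S_tS_s\ge1-\sum_{j=s+1}^tb_j$. Using $\|H_s\|\ge1/K$, we obtain
$$
\operatorname{Av}(SZ)\ge\varepsilon\ell\,\big(K^{-1}-K\ell\operatorname{Av}b-K\varepsilon\big).
$$
For small $c_0$ the right side is bounded below by a positive constant. Since $Z_t$ is $\mathcal F_t$-measurable, the Cauchy–Schwarz inequality gives $\operatorname{Av}\bar S^2\ge\varepsilon/K$.

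On the other hand, (B.2) and P4 give $\bar S_t^2\le K(\|\bar\eta_t\|^2+\bar R_t)$. Hence $\operatorname{Av}\bar S^2\le K(\Lambda+1/n)$, and so $\Lambda\ge\varepsilon/K$. Lemmas B.2 and A.1 give the first inequality in (11). This completes the proof of Theorem 2.4. ∎

## E The timing channel

### E.1 Proof of Proposition 3.1

Put $\alpha=\lambda_t/(1-\lambda_t)=\mu r_t(-1)/(1-\mu)$. The conditional pmf of $Q_t+A_t$ is proportional to $\nu_t(k)+\alpha\nu_t(k-1)$. Its ratio at $k=0$ is $r_t(0)+\alpha$. At $k\ge1$ its ratio is
$$
r_t(k-1)\,\frac{r_t(k)+\alpha}{r_t(k-1)+\alpha},
$$
which is the right side of (13).

Observing $Y_t=1$ removes the state $0$ and shifts the pmf down by one. Observing $Y_t=0$ multiplies the mass at each $k\ge1$ by $1-\mu$. This changes only the ratio at $0$, which becomes $(1-\mu)r_t(0)+\mu r_t(-1)$. This proves (13). Formula (14) follows from (12). ∎

### E.2 Proof of Theorem 3.2

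It suffices to verify Lemma A.1 and P1–P5, with $z^*\equiv1$ and $g_t=0$.

**Coding theorem.** Only the coupling in Lemma A.1 needs to be replaced. Using common arrival and service randomness, dominate $Q$ by a stationary queue $Q^+$ with arrival probability $\lambda(1+\varepsilon)<\mu$.

At the start of each interval of zero input, start an auxiliary queue independently in the nominal steady state. Drive it through that interval and the next block with the same arrivals and services as $Q$. The auxiliary outputs form the required memoryless channel.

If both $Q^+$ and the auxiliary queue empty during the interval, then the auxiliary queue has merged with $Q$. By the ergodic theorem, the long-run fraction of exceptional blocks is at most $\delta$ when $N$ is large, whatever the value of $n$.

**Properties P3–P5.** Start (15) from $v_1(n)=z_0$, $n\ge0$. Then $\hat z_t$ is a convex combination of $z_0,\dots,z_t$, with weights determined by the outputs. Define $h_{s,t}(y)$ to be the weight of $z_s$ multiplied by $(y-\lambda)/(1-\lambda)$. Then
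$$
\|H_t\|^2=J,\qquad d_t=J(1-\hat z_t^2),
$$
and both (8) and P3 hold.

Expanding the square in $1-\hat z_t^2$ shows that $1-z_tv_t(n)\le Kd_t$ for $n=-1,0,1$. The number $v_t(0)$ is a convex combination of $v_{t-1}(-1)$, $v_{t-1}(0)$ and $v_{t-1}(1)$. By (B.1),
$$
b_t\le[1-z_tv_t(0)]+[1-z_{t-1}v_t(0)]\le K(d_t+d_{t-1}),
$$
which completes P4. Since $\sum_tb_t\ge2$ for any reversal, this also shows that $w>0$.

A constant past input $1$ gives $v(n)=1$ for all $n\ge0$, and the nominal outputs are i.i.d. Hence $W_L$ does not depend on the past outputs, and it decreases to the constant $w$ in (17). Finiteness of $w$ follows from P1 and P2, applied to an abrupt reversal. This gives P5.

**Property P1.** Fix $\kappa\in(\beta,1)$ and put $\gamma_0=1-\mu+\mu\kappa$. Then
$$
\gamma_0(1-\lambda+\lambda/\kappa)-1=\mu(1-\lambda)(\kappa-1)(\kappa-\beta)/\kappa<0 .
$$
Take $\gamma(y)=\gamma_1\kappa^{-y}$, with $\gamma_1$ slightly larger than $\gamma_0$.

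By (13), all ratios $r_t(n)$ lie between $\beta_-=\beta(\lambda-\lambda\varepsilon)$ and $\beta_+=\beta(\lambda+\lambda\varepsilon)$. The right side of (14) is increasing in $\lambda_t$ and in each ratio. It equals $x$ when $\lambda_t=x$ and all ratios equal $\beta(x)$. Hence $|p_t(1)-\lambda|\le\lambda\varepsilon$. So $\xi_t$ is bounded, and P1 holds for $q$ close to $1$.

**Property P2.** For sequences indexed by $n\ge0$, put $|x|_\kappa=\sum_n\kappa^n|x(n)|$ and $x(-1)=0$. The operator
$$
T_yx(n)=(1-\mu)x(n+y)+\mu x(n+y-1)
$$
has norm at most $\gamma_0\kappa^{-y}$.

Let $u_t(n)=v_t(n)-z_t$. Then $u_{t+1}=T_{Y_t}u_t-(z_{t+1}-z_t)\mathbf 1$, so
$$
|u_t|_\kappa\le K\sum_{s=1}^tG_{s,t}|z_s-z_{s-1}| .
$$
Since $c_n\le K\kappa^n$, this is the first inequality in P2.

For a code, let $\delta_t(n)=r_t(n)-r_t(-1)$ and $\dot\beta=\beta/(1-\lambda)$. The weight in (13) is $\theta=1-\mu+O(\varepsilon)$, uniformly in $k$. Also
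$$
\beta(\lambda_{t+1})-\beta(\lambda_t)=\varepsilon\dot\beta\,(z_{t+1}-z_t)+O(\varepsilon^2b_{t+1}).
$$
With the error measured in $|\cdot|_\kappa$, it follows that
$$
\delta_{t+1}=T_{Y_t}\delta_t-\varepsilon\dot\beta\,(z_{t+1}-z_t)\mathbf 1+O\big(\varepsilon|\delta_t|_\kappa+\varepsilon^2b_{t+1}\big).
$$
Since $\gamma_1>\gamma_0$, induction gives $|\delta_t|_\kappa\le K\varepsilon R_t$. The difference $e_t=\delta_t-\varepsilon\dot\beta u_t$ then satisfies $|e_1|_\kappa=O(\varepsilon^2)$ and
$$
|e_{t+1}|_\kappa\le\gamma_0\kappa^{-Y_t}|e_t|_\kappa+K\varepsilon^2(R_t+b_{t+1}).
$$
A second induction gives $|e_t|_\kappa\le K\varepsilon^2R_t$.

Finally, regard (14) as a function of the ratios $r(n)$, $n\ge0$, with $\lambda_t$ fixed. It equals $\lambda_t$ when $\delta_t=0$. Its derivative in $r(n)$ is
$$
\frac{\mu(1-\lambda_t)\,\nu(0)}{r(n)}\sum_{j>n}\nu(j)=(\mu-\lambda)\beta^n+O(\varepsilon\kappa^n).
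$$
Here we used that the tail sum lies between $\beta_-^{n+1}$ and $\beta_+^{n+1}$ when all ratios lie in $[\beta_-,\beta_+]$. Since $(\mu-\lambda)\beta^n\dot\beta=\lambda c_n$,
$$
p_t(1)=\lambda_t+\varepsilon\lambda\sum_{n\ge0}c_nu_t(n)+O(\varepsilon^2R_t)=\lambda(1+\varepsilon\hat z_t)+O(\varepsilon^2R_t).
$$
Thus $\xi_t=\eta_t+O(\varepsilon R_t)$, which completes P2. Appendices C and D now give (10) and (11). ∎
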